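# Decoupled-Gate Networks are Incrementally Stable by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decoupled-Gate Network (DGN) is a variant of the Chaos-Free Network (CFN) in which the gates of a layer ignore that layer's state. De Carli, Previtali, Mazzoleni and Previdi proved that, for normalized inputs and on an invariant box of states, every DGN satisfies Incremental Input-to-State Stability (δISS). This paper gives a simpler, self-contained proof, valid for all depths, widths, weights and biases. The δISS estimate itself serves as the hypothesis of one induction over time and depth, whose step takes one line. No comparison matrix, Jordan form, series, Lyapunov function or cascade theorem is used. On the same sets, the argument also recovers the Input-to-State Stability (ISS) of every CFN, with the customary bias term, and the δISS of the CFNs that meet the known weight condition.

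## I. Introduction

Recurrent Neural Networks (RNNs) used as plant models should forget their initialization and respond similarly to similar inputs. *Incremental Input-to-State Stability* (δISS) expresses both requirements. Sufficient conditions on the weights are known for long short-term memory networks [1], gated recurrent units [2] and minimal gated units [3]. De Carli *et al.* [4] derived such a condition for the *Chaos-Free Network* (CFN) of Laurent and von Brecht [5]. They also introduced the *Decoupled-Gate Network* (DGN). Their main result [4, Theorem 5] is that, for normalized inputs, a DGN is δISS on its invariant box whatever its parameters.

The longest part of that proof is the passage from one layer to many. Following [2, Appendix B], it assembles the layer estimates into a triangular matrix inequality, which it then solves with a Neumann series and a Jordan form. General results on cascades offer other routes. In continuous time, series connections preserve δISS [6, Proposition 4.7] and contraction [7], [8], and the latter fact has a short proof through a weighted norm.

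In this work, we verify the network estimate directly. First, we show that if every layer contracts its state when its input is frozen, then the increment of layer $l$ is at most $C^l$ times a single expression of δISS form. Second, we check this contraction for the DGN, where freezing the input freezes both gates. The same argument gives the four CFN theorems of [4].

The stability theorems are due to [4], and the contribution here is their proof, which borrows two familiar ideas. Giving different weights to the stages of a cascade comes from contraction theory [7], [8]. Giving up part of a decay rate in order to avoid a sum is also standard; see, e.g., [9, Remark 4]. No result from these works is used in the proofs.

Section II fixes the notation and the stability notions, and Section III describes the networks. Section IV states the results, Section V compares the argument with the existing ones, and Section VI concludes. The Appendix contains the proofs.

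## II. Preliminaries and problem statement

### A. Notation and preliminaries

We write $\mathbb N=\{0,1,\dots\}$. The symbol $\|\cdot\|$ is the infinity norm of a vector or the induced norm of a matrix, and $\circ$ is the entrywise product. The functions $\sigma(x)=(1+e^{-x})^{-1}\in(0,1)$ and $\phi(x)=\tanh x\in(-1,1)$ act entrywise on vectors. Both are increasing, with Lipschitz constants $1/4$ and $1$, respectively. Given two trajectories, labeled a and b, we set $\xi^\Delta:=\xi^{\rm a}-\xi^{\rm b}$ for any signal $\xi$. A maximum over an empty range is zero. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

### B. Problem statement

Consider a system $x_{k+1}=w(x_k,u_k)$ with $w(\mathcal X\times\mathcal U)\subseteq\mathcal X$, possibly depending on a bias vector $b$. The properties to be established are those used in [4].

**Definition 1 (ISS).** The system is *ISS in $\mathcal X$ with respect to $\mathcal U$* if, for some $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal K_\infty$ independent of $b$, every trajectory starting in $\mathcal X$ with inputs in $\mathcal U$ obeys

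$$
\|x_k\|\le\beta(\|x_0\|,k)+\gamma_u\Big(\max_{0\le z<k}\|u_z\|\Big)+\gamma_b(\|b\|),\qquad k\in\mathbb N .
$$

**Definition 2 (δISS).** The system is *δISS in $\mathcal X$ with respect to $\mathcal U$* if, for some $\beta_\delta\in\mathcal{KL}$ and $\gamma_{\delta u}\in\mathcal K_\infty$, every pair of such trajectories obeys

$$
\|x_k^\Delta\|\le\beta_\delta(\|x_0^\Delta\|,k)+\gamma_{\delta u}\Big(\max_{0\le z<k}\|u_z^\Delta\|\Big),\qquad k\in\mathbb N .
$$

## III. Chaos-free and decoupled-gate networks

### A. The Chaos-Free Network (CFN)

A CFN has layers $l\in\mathcal L:=\{1,\dots,L\}$ with states $h_k^{(l)}\in\mathbb R^{n_l}$, which are stacked into the network state $h_k$. We regard the input $u_k\in\mathbb R^{n_0}$ as layer zero, so that the dynamics read

$$
h_{k+1}^{(0)}:=u_k,\qquad h_{k+1}^{(l)}=w^{(l)}\big(h_k^{(l)},h_{k+1}^{(l-1)}\big),\quad l\in\mathcal L. \tag{1}
$$

The map of layer $l$ combines a forget gate, an input gate and a candidate state:

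$$
\begin{aligned}
w^{(l)}(h,v)&:=f^{(l)}\circ\phi(h)+i^{(l)}\circ\tilde h^{(l)},\\
f^{(l)}&:=\sigma\big(W_f^{(l)}v+R_f^{(l)}h+b_f^{(l)}\big),\\
i^{(l)}&:=\sigma\big(W_i^{(l)}v+R_i^{(l)}h+b_i^{(l)}\big),\\
\tilde h^{(l)}&:=\phi\big(W_{\tilde h}^{(l)}v+b_{\tilde h}^{(l)}\big).
\end{aligned}\tag{2}
$$

The weights and biases are arbitrary real matrices and vectors of matching sizes. As in [4], the bias in Definition 1 is that of the candidate state: $b$ stacks the vectors $b_{\tilde h}^{(l)}$. The affine output map plays no role in stability and is omitted.

Set $\mathcal H^{(l)}:=[-2,2]^{n_l}$ for $0\le l\le L$, and $\mathcal H:=\mathcal H^{(1)}\times\dots\times\mathcal H^{(L)}$. The following elementary bounds appear in [4] and are proved again in the Appendix.

**Proposition 1 (Invariant set and gate bounds).** *Each $w^{(l)}$ takes its values in $\mathcal H^{(l)}$, so $\mathcal H$ is forward invariant. For $(h,v)\in\mathcal H^{(l)}\times\mathcal H^{(l-1)}$,*

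$$
\begin{aligned}
\|f^{(l)}\|&\le\bar\sigma^{(l)}:=\sigma\big(\big\|[\,2W_f^{(l)}\ \ 2R_f^{(l)}\ \ b_f^{(l)}\,]\big\|\big)<1,\\
\|\tilde h^{(l)}\|&\le\bar\phi^{(l)}:=\phi\big(\big\|[\,2W_{\tilde h}^{(l)}\ \ b_{\tilde h}^{(l)}\,]\big\|\big).
\end{aligned}
$$

### B. The Decoupled-Gate Network (DGN)

A DGN [4] is a CFN with $R_f^{(l)}=R_i^{(l)}=0$ in every layer. Its gates and candidate state therefore depend on the layer input $v$ alone.

## IV. Stability properties

**Assumption 1 (Input boundedness).** The inputs lie in a set $\mathcal U\subseteq[-2,2]^{n_0}$.

This covers both input sets of [4], namely $[-1,1]^{n_0}$ for a network and $[-2,2]^{n_0}$ for a single layer. The next proposition contains the induction.

**Proposition 2 (Stack of contractions).** *Let Assumption 1 hold, and suppose that some $\rho\in(0,1)$ satisfies*

$$
\|w^{(l)}(h,v)-w^{(l)}(h',v)\|\le\rho\,\|h-h'\| \tag{3}
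$$

*for all $l\in\mathcal L$, $h,h'\in\mathcal H^{(l)}$ and $v\in\mathcal H^{(l-1)}$. Then, for every $\lambda\in(\rho,1)$, there is $C\ge1$ such that any two trajectories starting in $\mathcal H$ obey*

$$
\|h_k^\Delta\|\le C^L\Big(\lambda^k\|h_0^\Delta\|+\max_{0\le z<k}\|u_z^\Delta\|\Big),\qquad k\in\mathbb N. \tag{4}
$$

*In particular, the network is δISS in $\mathcal H$ with respect to $\mathcal U$, with $\beta_\delta(s,k)=C^L\lambda^ks$ and $\gamma_{\delta u}(s)=C^Ls$.*

### A. Stability of CFN architectures

**Theorem 1 (ISS of a CFN).** *If Assumption 1 holds, every CFN is ISS in $\mathcal H$ with respect to $\mathcal U$.*

**Theorem 2 (δISS of a CFN).** *If Assumption 1 holds and*

$$
\rho^{(l)}:=\bar\sigma^{(l)}+\tfrac14\|R_f^{(l)}\|+\tfrac14\|R_i^{(l)}\|\,\bar\phi^{(l)}<1\qquad\text{for all }l\in\mathcal L, \tag{5}
$$

*then the CFN is δISS in $\mathcal H$ with respect to $\mathcal U$.*

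These statements contain [4, Theorems 3 and 4]. For $L=1$ they give the layer results [4, Theorems 1 and 2].

### B. Extension to DGN architectures

The main theorem is the following, which contains [4, Theorem 5]. Its proof uses neither Theorem 1 nor Theorem 2.

**Theorem 3 (δISS of a DGN).** *If Assumption 1 holds, every DGN is δISS in $\mathcal H$ with respect to $\mathcal U$. More precisely, for each $\lambda$ with $\max_l\bar\sigma^{(l)}<\lambda<1$, there is $C\ge1$ such that (4) holds for all pairs of trajectories starting in $\mathcal H$.*

**Remark 1 (Constants).** The proof needs the existence of a Lipschitz constant $\Gamma$ of the layer maps in $v$, but not its value. If explicit constants are wanted, the product rule applied to (2) shows that one may take

$$
\Gamma=\max_{l\in\mathcal L}\Big(\|W_{\tilde h}^{(l)}\|+\tfrac14\|W_f^{(l)}\|+\tfrac14\|W_i^{(l)}\|\Big),\qquad C=\max\Big\{1,\frac{\lambda\Gamma}{\lambda-\rho}\Big\}.
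$$

These constants are uniform over the layers, so (4) can be more conservative than the layer-dependent bound obtained inside the proof in [4]. The theorems of [4] prescribe no constants.

## V. Comparison with existing arguments

Let $d_k^{(l)}$ be the norm of the increment of layer $l$ at time $k$. The present proof and the two arguments below all pass through a one-step inequality of the form (6) in the Appendix. Here, one choice of constant and the induction step (8) then finish the proof.

### A. The comparison-matrix argument

In [4], the one-step inequality comes from a four-term expansion in which the state and the input vary together. Varying them separately leaves one term for a DGN, while smoothness takes care of the input.

The proof in [4] then substitutes the layer inequalities into one another to obtain a triangular matrix recursion. It checks Schur stability, iterates the recursion, bounds the input term by a Neumann series, and bounds the matrix powers through the Jordan form. The induction replaces all of these steps. In Theorem 1, it also replaces the ISS cascade theorem of [10], which [4] invokes.

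### B. The weighted-norm argument

The shortest alternative known to us adapts the continuous-time argument of [8]. One introduces $V_k:=\sum_{l\in\mathcal L}\varepsilon^l d_k^{(l)}$. Summing (6) over the layers and shifting the index gives

$$
V_k\le\rho V_{k-1}+\varepsilon\Gamma V_k+\varepsilon\Gamma\|u_{k-1}^\Delta\| .
$$

One then takes $\varepsilon>0$ small, solves for $V_k$, iterates, sums a geometric series, and converts $V_k$ and $V_0$ back to the infinity norm.

The choice of $C$ in our proof corresponds to the choice of $\varepsilon$, and the iteration becomes the induction. The other steps disappear, because the quantity carried by the induction is already the bound in Definition 2.

### C. The need for a depth-dependent factor

One might hope to show that the whole network contracts in the infinity norm, in the way that deep reservoirs are treated in a maximum product metric under restrictions on their weights [11]. This fails for DGNs.

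Take scalar layers and zero input, with $W_{\tilde h}^{(l)}=a>2$ and all other parameters zero. The origin is an equilibrium and both gates equal $1/2$. The chain rule at the origin gives

$$
\frac{\partial h_1^{(L)}}{\partial h_0^{(1)}}=\frac12\Big(\frac a2\Big)^{L-1}.
$$

Thus (3) holds with $\rho=1/2$, yet the amplification in one time step grows exponentially with the depth. A prefactor exponential in $L$ is therefore unavoidable in an estimate of the form (4).

## VI. Conclusion

For inputs in $[-2,2]^{n_0}$ and states in the invariant box, the δISS of every DGN follows from a one-line contraction estimate and a one-line induction step. The same induction yields the ISS of CFNs and, under (5), their δISS. The proof of Proposition 2 uses only forward invariance, inequality (3) and a uniform Lipschitz bound in the layer input, so it applies to any stack of the form (1) with these three properties.

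## Appendix: Proofs

**Proof of Proposition 1.** Each entry of $w^{(l)}$ is a sum of two products of numbers in $(-1,1)$, so it lies in $[-2,2]$. Omitting the layer index, the argument of the forget gate is the matrix $[\,2W_f\ \ 2R_f\ \ b_f\,]$ applied to the stacked vector $(v/2,\,h/2,\,1)$, which has norm one. Since $\sigma$ is positive and increasing, $\|f\|\le\bar\sigma$. The same reasoning gives $\|\tilde h\|\le\bar\phi$, since $\phi$ is odd and increasing. ∎

**Proof of Proposition 2.** The finitely many maps $w^{(l)}$ are smooth. Hence, on the compact convex sets $\mathcal H^{(l)}\times\mathcal H^{(l-1)}$, they have a common Lipschitz constant $\Gamma$ in $v$. By Assumption 1 and Proposition 1, their arguments in (1) stay in these sets. Put $d_k^{(l)}:=\|h_k^{(l),\Delta}\|$. Changing first the state and then the input, we get

$$
d_k^{(l)}\le\rho\,d_{k-1}^{(l)}+\Gamma\,d_k^{(l-1)},\qquad k\ge1,\ l\in\mathcal L. \tag{6}
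$$

Since $\rho<\lambda$, we can choose $C\ge1$ so large that

$$
\frac\rho\lambda+\frac\Gamma C\le1. \tag{7}
$$

Let $E_k:=\lambda^k\|h_0^\Delta\|+\max_{0\le z<k}\|u_z^\Delta\|$, and note that $\lambda E_{k-1}\le E_k$.

We show by induction on $k+l$ that $d_k^{(l)}\le C^lE_k$ for all $k\in\mathbb N$ and $0\le l\le L$ with $(k,l)\ne(0,0)$. If $k=0$, then $d_0^{(l)}\le E_0\le C^lE_0$. If $l=0$, then $d_k^{(0)}=\|u_{k-1}^\Delta\|\le E_k$. Otherwise, (6), the induction hypothesis and (7) give

$$
d_k^{(l)}\le\rho\,C^lE_{k-1}+\Gamma\,C^{l-1}E_k\le\Big(\frac\rho\lambda+\frac\Gamma C\Big)C^lE_k\le C^lE_k. \tag{8}
$$

Taking the maximum over $l\in\mathcal L$ yields (4). ∎

**Proof of Theorem 1.** Set $\rho:=\max_l\bar\sigma^{(l)}<1$ and $\Gamma:=1+\max_l\|W_{\tilde h}^{(l)}\|$. Choose $\lambda\in(\rho,1)$ and $C\ge1$ satisfying (7). None of these constants depends on $b$. From (2), Proposition 1 and $|\phi(x)|\le|x|$,

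$$
\|h_k^{(l)}\|\le\rho\,\|h_{k-1}^{(l)}\|+(\Gamma-1)\|h_k^{(l-1)}\|+\|b\|,\qquad k\ge1,\ l\in\mathcal L.
$$

This time let $E_k:=\lambda^k\|h_0\|+\max_{0\le z<k}\|u_z\|+\|b\|$, so that again $\lambda E_{k-1}\le E_k$. We prove $\|h_k^{(l)}\|\le C^lE_k$ by the same induction. The cases $k=0$ and $l=0$ hold by the definition of $E_k$. In the other cases, $\|b\|\le C^{l-1}E_k$, and therefore

$$
\|h_k^{(l)}\|\le\rho\,C^lE_{k-1}+\Gamma\,C^{l-1}E_k\le C^lE_k
$$

as in (8). Hence $\|h_k\|\le C^LE_k$. This is Definition 1 with $\beta(s,k)=C^L\lambda^ks$ and $\gamma_u(s)=\gamma_b(s)=C^Ls$. ∎

**Proof of Theorem 2.** Fix $l\in\mathcal L$, $h,h'\in\mathcal H^{(l)}$ and $v\in\mathcal H^{(l-1)}$. Omit the layer index, and let a prime mark a gate evaluated at $(h',v)$. The candidate state is the same at both points, so

$$
w(h,v)-w(h',v)=f\circ\big(\phi(h)-\phi(h')\big)+(f-f')\circ\phi(h')+(i-i')\circ\tilde h .
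$$

By Proposition 1 and the Lipschitz constants of $\phi$ and $\sigma$, the norms of the three terms are at most $\|h-h'\|$ times $\bar\sigma$, $\frac14\|R_f\|$ and $\frac14\|R_i\|\bar\phi$, respectively. Thus (3) holds with $\rho=\max_l\rho^{(l)}<1$, and Proposition 2 applies. ∎

**Proof of Theorem 3.** In a DGN, $f^{(l)}$, $i^{(l)}$ and $\tilde h^{(l)}$ depend only on $v$. For $v\in\mathcal H^{(l-1)}$, Proposition 1 therefore gives

$$
\|w^{(l)}(h,v)-w^{(l)}(h',v)\|=\big\|f^{(l)}\circ\big(\phi(h)-\phi(h')\big)\big\|\le\bar\sigma^{(l)}\|h-h'\| .
$$

Thus (3) holds with $\rho=\max_l\bar\sigma^{(l)}<1$, and Proposition 2 applies. ∎
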